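\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Cir}{\mathcal{Z}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}

\title{Generic flags and gaps in flags of almost affine codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether flags of almost affine codes can be completed, and put in general position, when Cartesian powers are used in place of field extensions. For a single code the answer is yes: every sufficiently high power lies in a complete flag that realizes all truncations and elongations of its matroid. In particular, the matroids of almost affine codes are closed under these operations, and we obtain strongly secure schemes for the wire-tap channel of type II. For two codes the answer is no: there are nested codes, with arbitrarily large difference of dimensions, that have no almost affine code strictly between them in any power.
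\end{abstract}

\section{Introduction}

In~\cite{SA}, Simonis and Ashikhmin define almost affine codes. These codes have a matroid, as linear codes do, but need not have any algebraic structure. Their matroids are the ones that govern ideal secret sharing~\cite{BD}, and are also called entropic or partition representable.

In~\cite{JV2}, Johnsen and Verdure attach a demi-matroid to every flag of almost affine codes, and use it to analyze a two-party version of their wire-tap scheme from~\cite{JV1}. They obtain subcodes by fixing coordinates, and overcodes by freeing coordinates. This places every code in a complete flag, but a degenerate one, since the proper subcodes have loops and the proper overcodes have coloops.

For linear codes much more is true. Every flag can be completed. Moreover, after a field extension, every code lies in a generic flag, where all ranks are as large as possible. These facts are the linear counterparts of Higgs' factorization of matroid quotients~\cite{Hi}, and of truncation and elongation. An almost affine code $C$ on an alphabet $A$ has no field to extend, but it has powers: $N$ codewords side by side form a word of a code $C^{(N)}$ on the alphabet $A^N$. In the present paper we ask whether the two facts survive when powers replace field extensions.

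The second one does. Our main result, Theorem~\ref{main}, gives a generic complete flag through $C^{(N)}$ as soon as $N$ exceeds a bound that depends only on the length of $C$. The bound is doubly exponential, and the construction is explicit. It shows that the class of matroids of almost affine codes is closed under free extension, free coextension, truncation and elongation.

The first one, which is trivial for linear codes, does not. Theorem~\ref{gap} gives, for all $m,d\geqslant 2$, a pair of codes of length $n=md$ and dimensions $m$ and $n-d+1$ with no almost affine code strictly between them in any power. Thus, when $n$ is a square, a flag with only $2\sqrt n+1$ members may be maximal in all its powers.

In~\cite{Ma}, Mat\'u\v{s} proves that the almost entropic matroids are closed under principal extensions and minors, and hence under truncation, as are the multilinear and the algebraic ones. Applied to an almost affine code, this gives a limit of entropy functions, but not a code. The exact results that we know for codes without algebraic structure concern uniform matroids. In~\cite{Je}, Jenkins embeds a Latin square of order $q\neq 2,6$ in one of order $q^2$ that has an orthogonal mate. In~\cite[Theorem 4.2]{DGY}, Donovan, Grannell and Yaz\i c\i{} add further orthogonal squares to the direct product of two pairs of orthogonal Latin squares of the same order. This gives the case $U_{2,4}$ of our free extension, with $N=2$. In~\cite{Po}, Potapov embeds any code in an MDS code with the same minimum distance. There the given code uses only part of the new alphabet, so the two codes do not form a flag. To our knowledge, the exact statements for arbitrary almost affine codes are new.

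Our construction borrows two ideas. The first is to recover unknown words one at a time from shifted sums, as in the zigzag-decodable codes of Sung and Gong~\cite{SG}. Such sums need some extra symbols at the ends, which an almost affine code cannot afford. We avoid them by placing the words on a product of cycles. This second idea is modelled on the tensor products of cyclic matrices in the work of Backelin and Herzog on matrix factorizations~\cite{BH}.

Section~\ref{prel} fixes the notation and shows that powers are needed. In Section~\ref{generic} we construct free extensions, free coextensions and generic flags. In Section~\ref{pairs} we turn to pairs, give a sufficient condition for an intermediate code, and construct the pairs that have none. In Section~\ref{wiretap} we apply generic flags to the two-party wire-tap channel, and end with an example.

\section{Matroids, almost affine codes and their powers}\label{prel}

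We collect here the definitions and elementary facts that are used later. Our references are~\cite{Ox} for matroids and~\cite{SA,JV2} for almost affine codes.

\subsection{Matroids}

Let $M=(E,r)$ be a matroid of rank $k$ on $n$ elements. A subset is spanning if its rank is $k$. A hyperplane is a maximal non-spanning set, and a circuit is a minimal dependent set. Thus no hyperplane contains another hyperplane, and no circuit contains another circuit. We write $x^+=\max\{x,0\}$.

\begin{definition}
Let $e\notin E$. The free extension and the free coextension of $M$ are the matroids on $E\cup\{e\}$ whose rank functions are, respectively,
\[X\mapsto\min\{k,\ r(X\cap E)+|X\setminus E|\}\quad\text{and}\quad X\mapsto\min\{|X|,\ r(X\cap E)+1\}.\]
For $0\leqslant j\leqslant n$ and $X\subset E$, let
\[r_j(X)=\min\{|X|,\ j,\ r(X)+(j-k)^+\}.\]
The matroid $(E,r_j)$ is the truncation of $M$ to rank $j$ if $j\leqslant k$, and the elongation of $M$ to rank $j$ if $j\geqslant k$.
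\end{definition}

\subsection{Almost affine codes}

Throughout, $A$ is a finite alphabet with at least two symbols, and $E$ is a set of $n\geqslant1$ positions. We give $A$ an arbitrary structure of abelian group. The codes need not be compatible with it. Projection to $X\subset E$ is denoted by a subscript $X$.

\begin{definition}
A non-empty code $C\subset A^E$ is almost affine if $r_C(X)=\log_{|A|}|C_X|$ is an integer for every $X\subset E$. Its dimension is $r_C(E)$.
\end{definition}

The function $r_C$ is the rank function of a matroid $M_C$. The code is MDS when $M_C$ is uniform. For $\bm c\in C$ we put $C(X,\bm c)=\{\bm w\in C,\ \bm w_X=\bm c_X\}$.

\begin{proposition}[{\cite[Corollary 1]{SA}}]\label{fibre}
Let $C$ be an almost affine code of dimension $k$ with rank function $r$, and let $\bm c\in C$. Then $C(X,\bm c)$ is almost affine with rank function $Y\mapsto r(X\cup Y)-r(X)$. In particular it has $|A|^{k-r(X)}$ words.
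\end{proposition}

\begin{proposition}[{\cite[Theorem 3]{JV2}}]\label{demi}
If $C'\subset C$ are almost affine codes on $A$, then $r_C-r_{C'}$ is the rank function of a demi-matroid. In particular it is non-decreasing, so that for every $X\subset E$,
\[0\leqslant r_C(X)-r_{C'}(X)\leqslant\dim C-\dim C'.\]
\end{proposition}

If $H$ is a hyperplane of $M_C$, we call the sets $C(H,\bm c)$ the $H$-lines of $C$. Each of them has $|A|$ words.

\begin{lemma}\label{basic}
Let $C$ be an almost affine code.
\begin{itemize}
\item[(a)] Two distinct words on an $H$-line differ at every position outside $H$.
\item[(b)] Two words of $C$ never differ at exactly one of the positions of a circuit.
\end{itemize}
\end{lemma}

\begin{proof}
If $p\notin H$, then $H\cup\{p\}$ is spanning, so a word is determined by its projection to this set. If $Z$ is a circuit and $p\in Z$, then $|C_Z|=|C_{Z\setminus\{p\}}|$, so $\bm c_{Z\setminus\{p\}}$ determines $c_p$.
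\end{proof}

\subsection{Powers and complete flags}

\begin{definition}
Let $T$ be a set with $N\geqslant1$ elements. The power $C^{(T)}$, or $C^{(N)}$, consists of all families $\bm c=(\bm c^t)_{t\in T}$ of words of $C$. It is a code on the alphabet $A^T$, the symbol of $\bm c$ at $p\in E$ being $(c^t_p)_{t\in T}$. The words $\bm c^t$ are the layers of $\bm c$.
\end{definition}

If two almost affine codes on alphabets $A_1$ and $A_2$ have the same matroid, then their product is an almost affine code on $A_1\times A_2$ with that matroid. In particular $C^{(N)}$ has matroid $M_C$. We identify $(C^{(N)})^{(N')}$ with $C^{(NN')}$. If $C$ is linear over $\F_q$, a basis of $\F_{q^N}$ identifies $C^{(N)}$ with $C\otimes\F_{q^N}$.

A flag is a chain of almost affine codes on the same alphabet. It is complete if it has a member of every dimension $0,\dots,n$. We index complete flags by dimension, as $D_0\subset\dots\subset D_n$. If $D_k$ has rank function $r$, then Proposition~\ref{demi} gives $r_{D_j}\leqslant r_j$ for all $j$.

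\begin{definition}
A complete flag is generic at $D_k$ if $r_{D_j}=r_j$ for $0\leqslant j\leqslant n$, where $r$ is the rank function of $D_k$.
\end{definition}

\begin{example}\label{z4}
Let $A=\Z_4$, let $C=\{\bm x\in A^4,\ x_1+x_2+x_3+x_4=0\}$, and let $C'\subset C$ be the repetition code. Their dimensions are $3$ and $1$.

The code $C$ has no MDS subcode of dimension $2$. In such a subcode, the four words with $x_4=0$ would take each value once at each other position, and the sum of all their entries would be $3\cdot 6\neq0$. So no flag is generic at $C$.

Now suppose that $C'\subset D\subset C$, with $D$ almost affine of dimension $2$. Since $D$ is not MDS, some pair of positions, say $\{1,2\}$, has rank $1$. Then $D_{\{1,2\}}=C'_{\{1,2\}}$, so $D$ consists of the $16$ words of $C$ with $x_1=x_2$. This gives $|D_{\{3,4\}}|=8$, a contradiction.

Both obstructions disappear in the second power. Let $\omega$ be an endomorphism of $A^2$ with $\omega^2+\omega+1=0$. Then $\omega$ is invertible, and so is $(\omega-1)(\omega^2-1)=3$. Hence the words $(a,a+b,a+\omega b,a+\omega^2b)$, for $a,b\in A^2$, form an MDS code between $C'^{(2)}$ and $C^{(2)}$.
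\end{example}

\section{Generic flags of almost affine codes}\label{generic}

In this section, $C\subset A^E$ is an almost affine code of length $n$ and dimension $k$, with rank function $r$. We denote the set of hyperplanes of $M_C$ by $\Hyp$, and its set of circuits by $\Cir$.

\subsection{Free extensions and free coextensions}

We look for a new coordinate on a power of $C$ that is injective on all lines. The following small case shows the mechanism.

\begin{example}
Let $C$ be MDS of length $3$ and dimension $2$, that is, a Latin square. To a word of $C^{(2)}$ with layers $(x_1,y_1,z_1)$ and $(x_2,y_2,z_2)$, attach
\[s=(y_1-x_2,\ y_2-z_1).\]
From $s$ and $(x_1,x_2)$ we find $y_1$, then $z_1$ by using $C$, and then $y_2$. From $s$ and $(z_1,z_2)$ we find $y_2$, $x_2$ and $y_1$, in this order. From $s$ and $(y_1,y_2)$ we find $x_2$ and $z_1$. So $s$ is an orthogonal mate of $C^{(2)}$.
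\end{example}

The order in which the layers are recovered depends on what is known. In general, the next lemma will tell us where to start.

\begin{lemma}\label{torus}
Let $I$ be a finite set, $\ell\geqslant1$, and $T=\Z_\ell^I$, with unit vectors $\eps_i$ for $i\in I$. Let $i_0\in I$, and let $j_i\in\Z_\ell$ be given for every $i\neq i_0$. Then for every non-empty $U\subset T$ there is a $t\in T$ such that $t-\eps_{i_0}\in U$ and, for every $i\neq i_0$,
\[t_i=j_i\quad\text{or}\quad t-\eps_i\notin U.\]
\end{lemma}

\begin{proof}
Let $[x]\in\{0,\dots,\ell-1\}$ be the representative of $x\in\Z_\ell$, and put
\[h(t)=\sum_{i\neq i_0}[t_i-j_i].\]
Choose $u\in U$ with $h(u)$ minimal, and let $t=u+\eps_{i_0}$. Then $h(t)=h(u)$. If $i\neq i_0$ and $t_i\neq j_i$, then $h(t-\eps_i)=h(u)-1$, so $t-\eps_i\notin U$.
\end{proof}

We state the construction with some extra freedom, which is needed in Section~\ref{pairs}.

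\begin{proposition}\label{zigzag}
Let $\ell\geqslant1$, and let functions $f_{H,j}:C\to A$ be given for $H\in\Hyp$ and $j\in\Z_\ell$. Assume that
\begin{itemize}
\item[(i)] each $f_{H,j}$ is injective on every $H$-line,
\item[(ii)] for all distinct $H,H'\in\Hyp$ there is a $j$ such that $f_{H,j}$ is constant on every $H'$-line.
\end{itemize}
Let $T=\Z_\ell^{\Hyp}$ and $B=A^T$, and define $s:C^{(T)}\to B$ by
\[s(\bm c)_t=\sum_{H\in\Hyp}f_{H,t_H}(\bm c^{\,t-\eps_H}).\]
Then $\{(\bm c,s(\bm c)),\ \bm c\in C^{(T)}\}$ is an almost affine code on $B$, and its matroid is the free extension of $M_C$.
\end{proposition}

\begin{proof}
Fix $H_0\in\Hyp$, and let $\bm c\neq\bm c'$ be words of $C^{(T)}$ that agree on $H_0$. We claim that $s(\bm c)\neq s(\bm c')$. For every $t$, the layers $\bm c^t$ and $\bm c'^t$ lie on a common $H_0$-line of $C$. For $H\neq H_0$, choose $j_H$ such that $f_{H,j_H}$ is constant on $H_0$-lines. Let $t$ be given by Lemma~\ref{torus}, applied with $i_0=H_0$ and $U=\{u\in T,\ \bm c^u\neq\bm c'^u\}$.

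Compare the sums $s(\bm c)_t$ and $s(\bm c')_t$. The terms with index $H\neq H_0$ are equal, either because $t_H=j_H$, or because the layers with index $t-\eps_H$ coincide. The terms with index $H_0$ differ by~(i). This proves the claim.

Every line of $C^{(T)}$ has $|B|$ words, so $s$ maps it bijectively onto $B$. Let $e$ be the new position, and let $X\subset E$. The projection of the new code to $X$ has $|B|^{r(X)}$ elements. If $X$ is spanning, its projection to $X\cup\{e\}$ has $|B|^k$ elements. Otherwise $X$ lies in a hyperplane $H$. Moving along an $H$-line fixes $\bm c_X$ and gives $s(\bm c)$ every value, so the projection to $X\cup\{e\}$ has $|B|^{r(X)+1}$ elements.
\end{proof}

There is no dual code to which we could apply this result in order to get the free coextension. The construction itself, however, can be transposed.

\begin{theorem}\label{free}
Let $\ell\geqslant n$.
\begin{itemize}
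\item[(a)] For $N=\ell^{|\Hyp|}$ there is a map $s:C^{(N)}\to A^N$ such that
\[\{(\bm c,s(\bm c)),\ \bm c\in C^{(N)}\}\]
is almost affine, and its matroid is the free extension of $M_C$.
\item[(b)] For $N=\ell^{|\Cir|}$ there is an additive map $\delta:A^N\to(A^N)^E$ such that
\[\{(\bm c+\delta(a),a),\ \bm c\in C^{(N)},\ a\in A^N\}\]
is almost affine, and its matroid is the free coextension of $M_C$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For each $H\in\Hyp$, choose a surjection $p_H:\Z_\ell\to E\setminus H$, and put $f_{H,j}(\bm c)=c_{p_H(j)}$. Condition (i) of Proposition~\ref{zigzag} is Lemma~\ref{basic}(a). Condition (ii) holds because a hyperplane $H'\neq H$ meets $E\setminus H$.

(b) For each $Z\in\Cir$, choose a surjection $p_Z:\Z_\ell\to Z$. Let $T=\Z_\ell^{\Cir}$ and $B=A^T$. For $a\in B$, define the entry of $\delta(a)$ in layer $t$ and position $p$ by
\[\delta(a)^t_p=\sum_{Z\in\Cir,\ p_Z(t_Z)=p}a_{t-\eps_Z}.\]

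We claim that $(\bm c+\delta(a))_{Z_0}$ determines $a$, for every circuit $Z_0$. Suppose that $\bm c+\delta(a)$ and $\bm c'+\delta(a')$ agree on $Z_0$, and that $b=a-a'\neq0$. For $Z\neq Z_0$ we have $Z\not\subset Z_0$, so we can choose $j_Z$ with $p_Z(j_Z)\notin Z_0$. Let $t$ be given by Lemma~\ref{torus}, applied with $i_0=Z_0$ and $U=\{u\in T,\ b_u\neq0\}$.

A circuit $Z\neq Z_0$ contributes to $\delta(b)^t$ either at a position outside $Z_0$, or with the value $0$. The circuit $Z_0$ contributes a non-zero value at one position of $Z_0$. So $\delta(b)^t$ has exactly one non-zero entry on $Z_0$. But it agrees with $\bm c'^t-\bm c^t$ on $Z_0$, which contradicts Lemma~\ref{basic}(b). This proves the claim.

Let $e$ be the new position, and let $X\subset E$. The projection of the new code to $X\cup\{e\}$ has $|B|^{r(X)}$ elements for each value of $a$, hence $|B|^{r(X)+1}$ in all. If $X$ is dependent, the claim shows that the projection to $X$ has the same size. If $X$ is independent, the words with $a=0$ already project onto $B^X$. These are the ranks of the free coextension.
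\end{proof}

\begin{remark}
The formulas for $s$ and $\delta$ depend on the matroid only. They rest on the fact that hyperplanes, and circuits, are pairwise incomparable. For a principal extension on a proper flat $F$, the sets $F\setminus H$ may be nested, and we make no claim about that operation.
\end{remark}

\subsection{Complete flags}

We now iterate the two constructions. The outcome is a new system of coordinates on the whole ambient space, adapted to a power of $C$ and otherwise in general position.

\begin{theorem}\label{main}
Let $C\subset A^E$ be an almost affine code of length $n$ and dimension $k$, with rank function $r$. Let $N\geqslant(2n+1)^{2\cdot4^n}$ and $B=A^N$. Then there is a bijection $\Psi=(\psi_1,\dots,\psi_n):B^E\to B^n$ with the following properties.
\begin{itemize}
\item[(a)] $C^{(N)}$ is the set of common zeros of $\psi_{k+1},\dots,\psi_n$.
\item[(b)] The graph $\{(\bm w,\Psi(\bm w)),\ \bm w\in B^E\}$ is almost affine. The positions $Y\subset E$ of $\bm w$, together with the positions $X\subset\{1,\dots,n\}$ of $\Psi(\bm w)$, have rank
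\[R(Y,X)=\min\bigl\{|Y|+|X|,\ \ r(Y)+|X\cap\{1,\dots,k\}|+n-k,\ \ n\bigr\}.\]
\item[(c)] For $0\leqslant j\leqslant n$, every fibre of $(\psi_{j+1},\dots,\psi_n)$ is an almost affine code with rank function $r_j$.
\end{itemize}
In particular, the fibres over $0$ form a complete flag that is generic at $C^{(N)}$.
\end{theorem}

\begin{proof}
Call $N$ good if there is an almost affine code $G$ on $A^N$ with rank function $R$, such that the words of $G$ that vanish at the new positions $k+1,\dots,n$ have projection $C^{(N)}$ to $E$.

Fix $\ell\geqslant2n$. Apply Theorem~\ref{free}(a) $k$ times, and label the new positions $1,\dots,k$. By induction, the resulting code has rank function
\[(Y,X)\mapsto\min\{k,\ r(Y)+|X|\},\]
and its projection to $E$ is a power of $C$. Then apply Theorem~\ref{free}(b) $n-k$ times, and label the new positions $k+1,\dots,n$. By induction, $i$ free coextensions of a matroid $(E',r')$ give the rank function $W\mapsto\min\{|W|,r'(W\cap E')+i\}$. So the final code has rank function $R$. In each coextension, the words with $a=0$ form a power of the previous code, since $\delta(0)=0$.

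Hence $\ell^\nu$ is good, where $\nu$ is the total number of hyperplanes and circuits used. The codes to which we applied Theorem~\ref{free} have lengths $n,\dots,2n-1$, so $\nu\leqslant2^n+\dots+2^{2n-1}<4^n$.

By taking products of codes, we see that sums of good numbers are good. Thus the coprime numbers $(2n)^{4^n}$ and $(2n+1)^{4^n}$ are good, and so is every $N$ at least equal to their product.

Let $G$ be the code obtained for the given $N$. It has dimension $n$, and $R(E,\emptyset)=R(\emptyset,\{1,\dots,n\})=n$. So $G$ is the graph of a bijection $\Psi$, which satisfies (a) and (b). For (c), take $X=\{j+1,\dots,n\}$. By Proposition~\ref{fibre}, every fibre is almost affine, and gives $Y\subset E$ the rank
\[R(Y,X)-(n-j)=\min\{|Y|,\ r(Y)+(k-j)^++j-k,\ j\}=r_j(Y).\qedhere\]
\end{proof}

\begin{corollary}
The class of matroids of almost affine codes is closed under free extension, free coextension, truncation and elongation.
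\end{corollary}

\begin{proof}
This is contained in Theorems~\ref{free} and~\ref{main}.
\end{proof}

\begin{corollary}
\begin{itemize}
\item[(a)] Let $C$ be an almost affine code of positive dimension and minimum distance $d$. For $N$ as in Theorem~\ref{main}, $C^{(N)}$ is contained in an MDS code on $A^N$ with minimum distance $d$.
\item[(b)] Let $C$ be an MDS code of length $n$, and let $n'>n$. Some power of $C$ is a puncturing of an MDS code of length $n'$ and the same dimension.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $j=n-d+1$ in Theorem~\ref{main}(c). Every set $X$ of $j$ positions spans $M_C$, so $r_j(X)=j$. For (b), iterate Theorem~\ref{free}(a), and note that a free extension of a uniform matroid is uniform.
\end{proof}

\section{Completion of pairs of almost affine codes}\label{pairs}

We now prescribe two members $C'\subset C$ of the flag, and look for codes between their powers. At the level of matroids there is no obstruction, by~\cite{Hi}.

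\subsection{An intermediate code}

\begin{theorem}\label{relative}
Let $C'\subset C$ be almost affine codes, with $k=\dim C\geqslant2$. Assume that $H\cap H'$ spans $M_{C'}$ for any two distinct hyperplanes $H,H'$ of $M_C$. Then for every sufficiently large $N$ there is an almost affine code $D$ with $C'^{(N)}\subset D\subset C^{(N)}$, whose matroid is the truncation of $M_C$ to rank $k-1$.
\end{theorem}

\begin{proof}
Let $\Hyp$ be the set of hyperplanes of $M_C$. It has at least two elements. Given distinct $H,H'\in\Hyp$, choose $p\in H'\setminus H$. By assumption there is a function $g:A^{H\cap H'}\to A$ with $c_p=g(\bm c_{H\cap H'})$ for all $\bm c\in C'$. The function
\[C\longrightarrow A,\qquad\bm c\longmapsto c_p-g(\bm c_{H\cap H'})\]
is injective on $H$-lines, constant on $H'$-lines, and zero on $C'$.

Let $\ell\geqslant|\Hyp|$. For each $H$, list the functions obtained from the various $H'$, with repetitions, as $f_{H,j}$ for $j\in\Z_\ell$. Proposition~\ref{zigzag} applies, and its map $s$ vanishes on $C'^{(T)}$. By Proposition~\ref{fibre}, $D=s^{-1}(0)$ is almost affine with rank function $\min\{k,r_C+1\}-1=\min\{k-1,r_C\}$. This settles $N=\ell^{|\Hyp|}$. Products of the codes obtained from two consecutive values of $\ell$ give all large $N$.
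\end{proof}

\begin{remark}
The assumption holds if $C$ is MDS with minimum distance $d$, and $C'$ has minimum distance greater than $2d$. Indeed, $H\cap H'$ then omits at most $2d$ positions.
\end{remark}

\subsection{Gaps that persist in all powers}

When the two minimum distances are equal, there may be no intermediate code at all, of any dimension and with any matroid. The larger code below is an instance of the generalized product of MDS codes, see~\cite[Proposition 6]{Po}.

\begin{theorem}\label{gap}
Let $m,d\geqslant2$ and $n=md$. Let $q$ be a prime power, with $q\geqslant n$ unless $d=2$. There are almost affine codes $C'\subset C$ of length $n$ on an alphabet of size $q^2$, both of minimum distance $d$, with
\[\dim C'=m,\qquad\dim C=n-d+1,\]
such that for every $N\geqslant1$, no almost affine code lies strictly between $C'^{(N)}$ and $C^{(N)}$.
\end{theorem}

\begin{proof}
Split $E$ into blocks $P_1,\dots,P_m$ of size $d$, with indicator vectors $\bm1_1,\dots,\bm1_m$. Let $L\subset\F_q^E$ be a linear MDS code of dimension $k=n-d+1$. We can take a Reed--Solomon code, or the zero-sum code if $d=2$. Each block is the support of a word of $L$, so after scaling coordinates we may assume that $L$ contains the span $L'$ of the $\bm1_i$. Let $\sigma:\F_q^E\to\F_q^{d-1}$ be a linear map with kernel $L$. Since $L$ is MDS, $\sigma$ is still surjective on the vectors supported in any one block.

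Let $x_i(\bm u)$ be the entry of $\bm u$ at a fixed position of $P_i$, and put $\beta(x)=(x,x^2,\dots,x^{d-1})$. Define $\lambda:L\to\F_q^{d-1}$ by
\[\lambda(\bm u)=\begin{cases}0&\text{if }\bm u\in L',\\ x_m(\bm u)\sum_{i<m}\beta(x_i(\bm u))&\text{otherwise.}\end{cases}\]
We write words on $A=\F_q^2$ as pairs of vectors in $\F_q^E$, and set
\[C=\{(\bm u,\bm v),\ \bm u\in L,\ \sigma(\bm v)=\lambda(\bm u)\},\qquad C'=L'\times L'.\]
The code $C$ has $|A|^k$ words. Any $k$ positions determine $\bm u$, and then $\bm v$, which ranges over a coset of $L$. So $C$ is MDS. The code $C'$ consists of the words that are constant on each block. It is almost affine of dimension $m$ and minimum distance $d$, and it lies in $C$.

Let $D$ be almost affine with $C'^{(N)}\subsetneq D\subset C^{(N)}$. We show in four steps that $D=C^{(N)}$.

\medskip\noindent\emph{Step 1: if a word of $C^{(N)}$ agrees with a word of $D$ outside one block, then it belongs to $D$.}
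The set $E\setminus P_i$ does not span $M_D$, since $C'^{(N)}$ has two words that agree on it. By Proposition~\ref{fibre}, $D(E\setminus P_i,\bm c)$ has at least $|A|^N$ words for every $\bm c\in D$. It is contained in $C^{(N)}(E\setminus P_i,\bm c)$, which has exactly $|A|^N$ words. So the two sets are equal.

\medskip\noindent\emph{Step 2: some word of $D$ has first layer $(\bm u,\bm v_0)$ with $\bm u\notin L'$.}
We have $\sum_ir_D(P_i)\geqslant\dim D>m$, so some block contains two positions that are independent in $M_D$. The symbols at these positions can be prescribed freely, and we choose them so that $\bm u$ is not constant on the block.

Fix such a word. Let $S\subset C$ be the set of words that can replace its first layer without leaving $D$. By Step 1, a word of $C$ that agrees with a word of $S$ outside one block is in $S$.

\medskip\noindent\emph{Step 3: $(\bm u,\bm v_0+\bm w)\in S$ for every $\bm w\in L$.}
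Call $\bm w\in L$ elementary if, for some $i<m$ and $\alpha,\gamma\in\F_q$, we have $\bm w=\bm w'+\bm w''$, with $\bm w'$ supported in $P_i$, $\bm w''$ supported in $P_m$, and
\begin{equation}\label{syndrome}
\sigma(\bm w')=\gamma\bigl(\beta(x_i(\bm u)+\alpha)-\beta(x_i(\bm u))\bigr).
\end{equation}
Let $\bm w$ be elementary, and let $(\bm u,\bm v)\in S$. Put
\[\bm u_1=\bm u+\gamma\bm1_m,\qquad\bm u_2=\bm u+\gamma\bm1_m+\alpha\bm1_i,\qquad\bm u_3=\bm u+\alpha\bm1_i.\]
These vectors lie in $L\setminus L'$, so the definition of $\lambda$ gives
\[\lambda(\bm u_2)-\lambda(\bm u_1)-\lambda(\bm u_3)+\lambda(\bm u)=\sigma(\bm w').\]
Choose $\bm y$ supported in $P_m$ with $\sigma(\bm y)=\lambda(\bm u_1)-\lambda(\bm u)$, and $\bm z$ supported in $P_i$ with $\sigma(\bm z)=\lambda(\bm u_3)-\lambda(\bm u)$. Then the five words
\[(\bm u,\bm v),\quad(\bm u_1,\bm v+\bm y),\quad(\bm u_2,\bm v+\bm y+\bm z+\bm w'),\quad(\bm u_3,\bm v+\bm z+\bm w),\quad(\bm u,\bm v+\bm w)\]
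belong to $C$. Consecutive ones agree outside $P_m$, $P_i$, $P_m$ and $P_i$, respectively. Hence $(\bm u,\bm v+\bm w)\in S$.

It remains to see that every $\bm w\in L$ is a sum of elementary words. For fixed $i$, the right-hand sides of~\eqref{syndrome} generate $\F_q^{d-1}$ additively. Indeed, they are closed under scalar multiplication, and a non-zero linear form vanishing on all of them would give a non-constant polynomial of degree at most $d-1<q$ that is constant on $\F_q$. So for each $i<m$, the part of $\bm w$ in $P_i$ is a sum of vectors $\bm w'$ supported in $P_i$ and satisfying~\eqref{syndrome}; a remainder with $\sigma(\bm w')=0$ is covered by $\gamma=0$. Each such $\bm w'$ can be completed on $P_m$ to an elementary word. Subtracting all these words from $\bm w$ leaves a word of $L$ supported in $P_m$, which is elementary too.

\medskip\noindent\emph{Step 4: $\dim D=k$.}
Let $X\subset E$ have $k$ elements, and let $p\in X$. Some word of $L$ vanishes on $X\setminus\{p\}$ and not at $p$. By Step 3, $D$ has two words that agree on $X\setminus\{p\}$ and differ at $p$. As this holds for every $p\in X$, Lemma~\ref{basic}(b) shows that $X$ contains no circuit of $M_D$. Thus $\dim D\geqslant k$, and $D=C^{(N)}$.
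\end{proof}

\begin{remark}
For $d=q=2$ we get gaps of every size on an alphabet with four symbols. In general, the subcodes and overcodes of~\cite{JV2} extend the pair to a flag with dimensions
\[0,1,\dots,m,\quad n-d+1,\dots,n.\]
No power of this flag can be refined. For $m=d$ it has $2\sqrt n+1$ members, while a complete flag has $n+1$.
\end{remark}

\begin{corollary}\label{types}
Let $k'\geqslant2$ and $k'+2\leqslant k\leqslant n-1$, with $(k',k)\neq(2,n-1)$. There is a pair of almost affine codes of length $n$ and dimensions $k'$ and $k$, no power of which is contained in a complete flag. If $k'\geqslant3$, the alphabet can be taken of size $4$.
\end{corollary}

\begin{proof}
The triple $(k',k-k',n-k)$ is, entry by entry, at least $(3,2,1)$ or at least $(2,2,2)$. These are the triples of the pairs of length $6$ in Theorem~\ref{gap}, for $(m,d,q)=(3,2,2)$ and $(2,3,7)$. Replacing a pair $(C',C)$ by
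\[(C'\times A,\ C\times A),\qquad(C'\times\{0\},\ C\times A)\qquad\text{or}\qquad(C'\times\{0\},\ C\times\{0\})\]
adds one position, and increases the first, second or third entry of the triple by one. So we can reach the required dimensions.

Suppose that a power of the resulting pair lies in a complete flag, and project this flag to the six original positions. By Proposition~\ref{demi}, consecutive projections differ in dimension by at most one. One of them therefore lies strictly between the powers of the two original codes, contradicting Theorem~\ref{gap}.
\end{proof}

\begin{remark}
If $k'=0$, $k=n$ or $k-k'\leqslant1$, the subcodes and overcodes of~\cite{JV2} complete every pair, with no need for powers. The only dimensions that we leave undecided are thus the remaining ones with $k'=1$ or $(k',k)=(2,n-1)$.
\end{remark}

\section{Two-party wire-tap channel of type II}\label{wiretap}

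In the two-party channel of~\cite{LMVC,JV2}, a message $\bm m$ is encoded at random as a word $\bm w$. The intruder knows the symbols $\bm m_X$ of the message and the symbols $\bm w_Y$ of the word. The profiles in~\cite{JV2} measure how much he learns, but not whether he learns actual symbols of $\bm m$. Generic flags control this as well.

\subsection{Conditional entropy of two schemes}

Let $C$, $N$, $B$ and $\Psi$ be as in Theorem~\ref{main}. In both schemes below, the message is uniformly distributed, and the sender chooses $\bm w$ uniformly among the words that encode it.
\begin{itemize}
\item In the first scheme, $\bm w\in B^E$ encodes $\bm m=(\psi_{k+1}(\bm w),\dots,\psi_n(\bm w))$. As in~\cite{JV1,JV2}, the space is partitioned into codes with matroid $M_C$, one for each message.
\item In the second scheme, we fix $0\leqslant l\leqslant k$, and $\bm w\in C^{(N)}$ encodes $\bm m=(\psi_{k-l+1}(\bm w),\dots,\psi_k(\bm w))$. Only codewords are sent, so the receiver keeps the error-correcting capacity of the code.
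\end{itemize}
Entropies $\Ent$ are taken to the base $|B|$.

\begin{theorem}\label{entropy}
Let $X,X'$ be disjoint sets of message positions, and let $Y\subset E$. Then
\[\Ent(\bm m_{X'}\mid\bm m_X,\bm w_Y)=\min\bigl\{|X'|,\ (\kappa(Y)-|X|)^+\bigr\},\]
where $\kappa(Y)=n-k-|Y|+r(Y)$ in the first scheme, and $\kappa(Y)=k-r(Y)$ in the second.
\end{theorem}

\begin{proof}
By Proposition~\ref{fibre}, a projection of a uniformly chosen word of an almost affine code has entropy equal to its rank. We index the message symbols as the corresponding $\psi_i$. In the first scheme, $\bm w$ is uniform in $B^E$, so Theorem~\ref{main}(b) gives
\[\Ent(\bm m_X,\bm w_Y)=R(Y,X)=\min\{|Y|+|X|,\ r(Y)+n-k\}.\]
In the second, $\bm w$ is uniform in the zero set of $\psi_{k+1},\dots,\psi_n$, so
\[\Ent(\bm m_X,\bm w_Y)=R(Y,X\cup\{k+1,\dots,n\})-(n-k)=\min\{r(Y)+|X|,\ k\}.\]
Subtract these expressions from the ones for $X\cup X'$, and use the identity $\min\{a+x,b\}-\min\{a,b\}=\min\{x,(b-a)^+\}$, valid for $x\geqslant0$.
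\end{proof}

Taking $|X'|=1$, we see that every message symbol outside $X$ stays perfectly secret, unless the intruder can compute the entire message. More generally, any set of such symbols stays perfectly secret as long as its size does not exceed his remaining uncertainty. This is the analogue of Yamamoto's strong security for ramp schemes~\cite{Ya}.

\begin{remark}
For $X=\emptyset$, the first scheme leaves the same uncertainty about the whole message as the scheme of~\cite{JV2}. The second scheme is optimal for every $Y$ at once. Indeed, whenever a uniformly distributed word of $C^{(N)}$ determines a message of $l$ symbols, we have
\[\Ent(\bm m\mid\bm w_Y)\leqslant\min\{l,\ \Ent(\bm w\mid\bm w_Y)\}=\min\{l,\ k-r(Y)\}.\]
The price is the size of the symbols. We have not tried to optimize $N$, and the schemes are not practical as they stand.
\end{remark}

\subsection{An example}

Let $C$ be the code of length $9$ and dimension $3$ from the last section of~\cite{JV2}, whose matroid is the non-Pappus matroid. The message has six symbols, and the intruder knows the last two. In the scheme of~\cite{JV2}, tapping the three-point line $Y=\{4,5,6\}$ reveals the fourth symbol of the message.

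In our first scheme, built on a sufficiently high power of $C$, the same set has $\kappa(Y)-|X|=5-2=3$. So any three of the four unknown symbols remain jointly uniform. Every set of at most six positions satisfies $|Y|-r(Y)\leqslant3$, and hence $\kappa(Y)-|X|\geqslant1$. The intruder can therefore tap any six of the nine transmitted symbols without learning anything about any single one of the four unknown message symbols. With seven he obtains the whole message, as he does in~\cite{JV2} for a suitable choice of seven positions.

\end{document}
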